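# The oracle complexity of a strongly convergent proximal bundle method with bounded proximal parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Van Ackooij, Bello Cruz and de Oliveira make the proximal bundle method converge strongly by taking as stability center the projection of the initial point onto a set that contains all solutions. We determine, up to a squared logarithm, how fast the best choice of this set can be. The setting is Lipschitz convex minimization in an infinite-dimensional Hilbert space, with proximal parameters bounded independently of the accuracy $\varepsilon$. Every rule that builds such sets from the method's own oracle answers needs $\Omega(\varepsilon^{-7/2})$ oracle calls in the worst case, whereas $O(\varepsilon^{-3})$ suffice for the classical method. The exponent is sharp: with a constant proximal parameter and all cuts kept, $O(\varepsilon^{-7/2}\log^2(1/\varepsilon))$ calls suffice. The minimal projection set of these authors needs $\Omega(\varepsilon^{-4})$ descent steps already in the plane.

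**Keywords** Convex optimization, Proximal bundle method, Strong convergence, Oracle complexity

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

We study the cost of solving

$$f_*:=\min_{x\in X}f(x),\tag{1}$$

where $X$ is a closed convex subset of a real Hilbert space $\mathcal H$ and $f:\mathcal H\to\mathbb R$ is convex and $L$-Lipschitz. The solution set $\mathcal S_*$ is assumed nonempty and within distance $R$ of the initial point $x_0\in X$. An oracle returns $f(x)$ and one subgradient at $x$, and hence a linearization of $f$. A point $x\in X$ is *$\varepsilon$-optimal* if $f(x)\le f_*+\varepsilon$.

Given a convex lower model $m_k$, a stability center $\hat x_\ell$ and a proximal parameter $t_k>0$, a proximal bundle method computes the trial point

$$x_{k+1}:=\arg\min_{x\in X}\Big\{m_k(x)+\frac1{2t_k}\|x-\hat x_\ell\|^2\Big\}\tag{2}$$

and the predicted decrease $v_k:=f(\hat x_\ell)-m_k(x_{k+1})\ge0$. Van Ackooij, Bello Cruz and de Oliveira [12] update the center by the rule

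$$\text{if } f(x_{k+1})\le f(\hat x_\ell)-\gamma v_k,\quad\text{then }\hat x_{\ell+1}:=P_{\mathbb X_k}(x_0),\tag{3}$$

where $\gamma\in(0,1)$. The choice $\mathbb X_k=\{x_{k+1}\}$ gives the classical method. They prove that the centers converge strongly to $P_{\mathcal S_*}(x_0)$ whenever $\mathcal S_*\subseteq\mathbb X_k\subseteq\mathbb X_k^{\min}$, where $\mathbb X_k^{\min}$ is the *minimal set* (4) below.

No rate is given in [12]. In the experiments reported there, the minimal set is slow, a tighter set is faster but still slower than the classical method, and a hybrid of the two methods is competitive. This raises the question of whether a better projection set could close the gap. We show that, in the worst case, it cannot.

For an accuracy $\varepsilon>0$ and a number $t>0$, put

$$\omega:=\frac{LR}{\varepsilon},\qquad \kappa:=\frac{R^2}{t\varepsilon}.$$

For $\omega\ge12$ and $\kappa\ge289$ we prove the following bounds on the work needed to reach an $\varepsilon$-optimal point.

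(i) If $t_k\le t$ and $\dim\mathcal H\ge\omega^2\kappa^{3/2}$, one polyhedral function forces $\Omega(\omega^2\kappa^{3/2})$ oracle calls. This holds for all models and all projection sets for which the method's oracle answers guarantee $\mathcal S_*\subseteq\mathbb X_k$.

(ii) If $t_k=t$ and all linearizations are kept, the tighter set of [12] needs $O(\omega^2\kappa^{3/2}\log^2(2\omega\kappa))$ calls.

(iii) If $t_k=t$, the minimal set needs $\Theta(\omega^2\kappa^2)$ descent steps in the worst case, which occurs already in $\mathbb R^2$.

(iv) If the method in (ii) is given a number in $[f_*,f_*+\varepsilon/2]$, it needs only $O(\omega^2\log^2(2\omega))$ calls.

For fixed $L,R,t$, the exponents of $1/\varepsilon$ are $7/2$, $7/2$, $4$ and $2$. They should be compared with two known results:

(i') every first-order method needs $\Omega(\omega^2)$ calls in high dimension [10];

(ii') the classical method with a constant parameter needs $O(\varepsilon^{-3})$ calls [6, 3].

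We know of no earlier lower bound for rule (3) beyond (i'). The general lower bounds for bilevel problems in [13] have the order of (i') in the Lipschitz case, and the minimal norm method of [2] requires smoothness. Changing the descent test improves (ii') to essentially $\varepsilon^{-2}$ [7, 8], but our proof of (i) applies to every descent test.

Several ingredients are borrowed. The function in (i) combines maxima of coordinates, as in [10], with the square-root grid size known for approximate regularization paths [4, 9]. The minimal set is of Haugazeau type [5], and our planar example is related to Pang's two-halfspace example for Haugazeau's algorithm [11, Section 7]. The estimates for a single center (Lemmas 2 and 4) are standard [6, 3]. Used separately at each center, they give only $O(\varepsilon^{-6})$ calls. To obtain (ii) we bound the quadratic variation of the centers, and charge the null steps to it by the dyadic argument of Rademacher and Menshov.

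Section 2 describes the method and its projection sets. Section 3 contains the lower bounds, and Section 4 the matching upper bound. Section 5 treats the hybrid algorithm.

### Notation

We translate so that $x_0=0$, and write $P_C$ for the projection onto $C$ and $x_*:=P_{\mathcal S_*}(0)$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\gamma$. Standard facts on projections, multipliers and Moreau envelopes can be found in [1].

## 2 Strongly convergent proximal bundle method

### 2.1 The algorithm

The following scheme contains Algorithm 1 of [12], with the stopping test omitted and no restriction on bundle management.

**Algorithm 1**

- **Step 0** (Initialization). Call the oracle at $\hat x_0:=0$. Set $k=\ell=0$.
- **Step 1** (Trial point). Choose $t_k>0$ and a continuous convex function $m_k$ with $m_k\le f$ on $X$. Solve (2).
- **Step 2** (Oracle call). Call the oracle at $x_{k+1}$. Set $f_k^{\rm best}:=\min_{1\le j\le k+1}f(x_j)$.
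- **Step 3** (Descent test). If the inequality in (3) holds, choose a nonempty closed convex set $\mathbb X_k\subseteq X$, set $\hat x_{\ell+1}:=P_{\mathbb X_k}(0)$, call the oracle there and increase $\ell$. Otherwise the step is null. Increase $k$ and go to Step 1.

The iterations with center $\hat x_\ell$ form *cycle $\ell$*. We denote by $k(\ell)$ the descent iteration that ends it.

### 2.2 Safe projection sets

Let $\hat g_\ell$ be the subgradient returned at $\hat x_\ell$. The two sets proposed in [12, (17), (18)] are

$$\mathbb X_k^{\min}:=\{x\in X:\ f(\hat x_\ell)+\langle\hat g_\ell,x-\hat x_\ell\rangle\le f_k^{\rm best},\ \ \langle\hat x_\ell,x-\hat x_\ell\rangle\ge0\},\tag{4}$$

$$\mathbb X_k^{\rm mod}:=\{x\in\mathbb X_k^{\min}:\ m_k(x)\le f_k^{\rm best}\}.\tag{5}$$

At a descent iteration, $f_k^{\rm best}$ is the least value returned so far, because each center has been followed by a trial point that is no worse. Let $F_k$ be the maximum of all linearizations returned up to and including the call at $x_{k+1}$. We call $\mathbb X_k$ *safe* if it contains

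$$C_k:=\{x\in X:\ F_k(x)\le f_k^{\rm best}\}\supseteq\mathcal S_*.$$

**Lemma 1**

(a) *A rule that accesses $f$ only through the oracle calls of Algorithm 1, and guarantees $\mathcal S_*\subseteq\mathbb X_k$ for all problems (1) with constants $L,R$ and all oracles, produces only safe sets.*

(b) *The sets (4) are safe. So are the sets (5) if $m_k\le F_k$ on $X$, as holds for models made of linearizations and their aggregates.*

*Proof* The function $\tilde f:=\max\{F_k,f_k^{\rm best}\}$ is convex, $L$-Lipschitz and consistent with all oracle answers so far. Its solution set on $X$ is $C_k$, which contains $x_*$. The rule cannot distinguish $\tilde f$ from $f$, so $C_k\subseteq\mathbb X_k$.

For (b), the sets $C_k$ decrease. By induction $C_k$ lies in the set onto which $0$ was projected to obtain $\hat x_\ell$. Its points therefore satisfy the second constraint in (4), which is void for $\ell=0$. The other constraints follow from $F_k\le f_k^{\rm best}$ on $C_k$. □

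If all projection sets contain $\mathcal S_*$, the projection inequality gives

$$\|\hat x_\ell\|^2+\|x_*-\hat x_\ell\|^2\le R^2.\tag{6}$$

For an iteration $k$ of cycle $\ell$, define

$$u_k(x):=\min_{z\in X}\Big\{m_k(z)+\frac{\|z-x\|^2}{2t_k}\Big\},\qquad G_k:=f(\hat x_\ell)-u_k(\hat x_\ell)\in[0,v_k].$$

**Lemma 2** *Let $t_k\ge t$ and $b,d>0$. If some $z\in X$ satisfies $m_k(z)\le f(\hat x_\ell)-b$ and $\|z-\hat x_\ell\|\le d$, then*

$$G_k\ge\min\Big\{\frac b2,\frac{tb^2}{2d^2}\Big\}.\tag{7}$$

*In particular, if (6) holds and $f(\hat x_\ell)-f_*\ge A>0$, then*

$$\frac1{G_k}\le\beta(A):=\frac2A+\frac{2R^2}{tA^2}.\tag{8}$$

*Proof* Testing the point $\hat x_\ell+\alpha(z-\hat x_\ell)$ gives $G_k\ge\alpha b-\alpha^2d^2/(2t)$ for $\alpha\in[0,1]$. Take $\alpha=\min\{1,tb/d^2\}$. For (8), take $z=x_*$, $b=A$ and $d=R$. □

We shall use that $\beta(\varepsilon)\le4\kappa/\varepsilon$ when $\kappa\ge1$.

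## 3 Lower bounds

In this section $X=\mathcal H$, and we write $x=(r,y)$ with $r=\langle e,x\rangle$ for a unit vector $e$. The objective is a maximum of finitely many affine *pieces*. As in Lagrangian relaxation, the oracle returns the gradient of an active piece, with ties broken arbitrarily. The resulting linearization is that piece.

**Lemma 3** *Suppose that $t_k\le t$ and that the slope in $r$ of every piece lies in $[-s,0]$. Then $\langle e,x_{k+1}\rangle\le\|\hat x_\ell\|+ts$.*

*Proof* The vector $p:=(\hat x_\ell-x_{k+1})/t_k$ is a subgradient of $m_k$ at $x_{k+1}$. For $\alpha>0$,

$$m_k(x_{k+1})-\alpha\langle p,e\rangle\le f(x_{k+1}-\alpha e)\le f(x_{k+1})+\alpha s.$$

Letting $\alpha\to\infty$ gives $-\langle p,e\rangle\le s$, and the claim follows. □

### 3.1 Arbitrary safe sets

By Lemma 3, the best value cannot run far ahead of the center. A safe center, in turn, advances only when the oracle answers exclude every point of smaller norm. We place about $\sqrt\kappa$ barriers along the $r$-axis, each of which takes about $\omega^2\kappa$ answers to exclude.

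**Proposition 1** *Let $\omega\ge12$, $\kappa\ge289$ and $\dim\mathcal H\ge\omega^2\kappa^{3/2}$. There is a polyhedral problem (1) on which every run of Algorithm 1 with $t_k\le t$ and safe sets makes at least $10^{-7}\omega^2\kappa^{3/2}$ oracle calls before it evaluates an $\varepsilon$-optimal point.*

*Proof* Put

$$J:=\Big\lfloor\frac{\sqrt\kappa}{17}\Big\rfloor,\qquad n:=\Big\lfloor\frac{\omega^2J^2}{48}\Big\rfloor,\qquad s:=\frac{6\varepsilon}R,\qquad\Delta:=\frac{\varepsilon}{4J^2}.$$

Then $J\ge\sqrt\kappa/34$, $n\ge\omega^2J^2/64$ and $s\le L/2$. Substitution also gives

$$ts\le\frac\Delta{2s},\qquad\frac{16n\Delta^2}{L^2R}\le\frac\Delta{2s}.\tag{9}$$

Let $\varphi(r):=4\varepsilon(1-r/R)^2$. For $j=0,\dots,J$, let $\tau_j$ be the tangent to $\varphi$ at

$$r_j:=\frac R2-\frac{jR}{4J}\in\Big[\frac R4,\frac R2\Big].$$

The slopes of these tangents lie in $[-s,0)$, and

$$\tau_{j'}(r_j)\le\varphi(r_j)-\Delta\quad(j'\ne j),\qquad0\le\varphi(r_j)-\Delta.\tag{10}$$

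The dimension allows us to choose orthonormal coordinates $y_{j,i}$, $0\le j\le J$, $1\le i\le n$, orthogonal to $e$. With $\bar y_j:=\frac1n\sum_iy_{j,i}$, define

$$f(r,y):=\max\Big\{0,\ \max_{j,i}\Big[\tau_j(r)+\frac L2(y_{j,i}-\bar y_j)\Big]\Big\}.$$

This function is $L$-Lipschitz and $f(R,0)=0=f_*$. Moreover, $f(r,y)\ge\tau_j(r)$ for every $j$. Taking $j=0$ shows that all $\varepsilon$-optimal points have $r\ge R/2$.

The $n$ pieces with first index $j$ form *group $j$*. Fix $j\ge1$. We claim that a call is made at a point with $r\le r_j+\Delta/s$ whenever the earlier calls have returned at most $n/2$ distinct pieces of group $j$.

We argue by induction on the calls, the first being at $0$. By the induction hypothesis, every earlier value is at least

$$\tau_j(r_j+\Delta/s)\ge\varphi(r_j)-\Delta.$$

Let $I$ index the pieces of group $j$ returned so far. Define $z=(r_j,y)$ by $y_{j,i}=-4\Delta/L$ for $i\in I$, all other coordinates of $y$ being zero. Each of these pieces takes at $z$ the value

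$$\varphi(r_j)-2\Delta(1-|I|/n)\le\varphi(r_j)-\Delta.$$

By (10), the zero piece and the pieces of all other groups obey the same bound. Thus $z\in C_k\subseteq\mathbb X_k$ for every projection set chosen so far. The newest center consequently satisfies

$$\|\hat x_\ell\|\le\|z\|\le r_j+\frac{8n\Delta^2/L^2}{2r_j}\le r_j+\frac{16n\Delta^2}{L^2R}.$$

The present call is made at this center or at one of its trial points. Lemma 3 and (9) prove the claim.

Since $\Delta/s=R/(24J^2)$, we have $r_j+\Delta/s<R/2$. Hence more than $n/2$ pieces of each group $j=1,\dots,J$ must be returned before an $\varepsilon$-optimal point is evaluated. Each call returns one piece, and

$$\frac{Jn}2\ge\frac{\omega^2J^3}{128}\ge10^{-7}\omega^2\kappa^{3/2}.\qquad\square$$

**Remark 1** The function is fixed before the run, so the bound covers randomized choices of models, parameters and safe sets. The descent test was not used. The bound therefore holds for any other test, with $f_k^{\rm best}$ read as the least value returned.

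### 3.2 The minimal set

**Proposition 2** *Consider Algorithm 1 with $\mathbb X_k=\mathbb X_k^{\min}$.*

(a) *If $\kappa\ge1$ and $t_k\ge t$, then on any problem (1), constrained or not, at most $16\gamma^{-2}\omega^2\kappa^2$ descent steps are made from centers that are not $\varepsilon$-optimal.*

(b) *If $\omega\ge12$ and $\kappa\ge289$, there is a problem in $\mathbb R^2$ on which every run with $t_k\le t$ makes at least $10^{-5}\omega^2\kappa^2$ descent steps before it evaluates an $\varepsilon$-optimal point.*

*Proof* Put $\rho_\ell:=\|\hat x_\ell\|$. As in [12, Lemma 4], the two constraints in (4) give

$$\rho_{\ell+1}^2-\rho_\ell^2\ge\|\hat x_{\ell+1}-\hat x_\ell\|^2\ge(\gamma v_{k(\ell)}/L)^2.$$

By (8), $v_{k(\ell)}\ge\varepsilon/(4\kappa)$ at the steps counted in (a). Summing and using (6) proves (a).

For (b), put $s:=2\varepsilon/R$, $\mu:=L/2$ and

$$f(r,y):=\max\{0,\ s(R-r)+\mu|y|\},\qquad\zeta:=\frac{2ts^2}\mu=\frac{16R}{\omega\kappa}.$$

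Then $s\le\mu/2$ and $\zeta\le ts\le R/100$. Consider a cycle $\ell$ whose descent test succeeds before any $\varepsilon$-optimal point has been evaluated. Write $\hat x_\ell=(r_\ell,y_\ell)$ and $f_{k(\ell)}^{\rm best}=s(R-b_\ell)$. Since $\rho_\ell$ is nondecreasing, Lemma 3 gives

$$b_\ell\le\rho_\ell+ts.\tag{11}$$

The first constraint in (4) reads

$$\xi\mu y\le s(r-b_\ell),\qquad\text{where }\xi\in\{-1,1\}\text{ and }\xi y_\ell=|y_\ell|.\tag{12}$$

Lemma 2, applied with $t_k$ in place of $t$, gives $v_{k(\ell)}>0$. Hence $\hat x_\ell$ violates (12), and in particular $b_\ell\ge b_0>0$. As $\hat x_\ell$ is the least norm point satisfying the second constraint in (4), constraint (12) is active at $\hat x_{\ell+1}$.

The point $(b_\ell,0)$ lies in $C_{k(\ell)}$, so the projection inequality yields $\rho_{\ell+1}^2\le b_\ell r_{\ell+1}$. Thus $0\le r_{\ell+1}\le\rho_{\ell+1}\le b_\ell$, and (11) gives

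$$\mu|y_{\ell+1}|=s(b_\ell-r_{\ell+1})\le s(\rho_{\ell+1}-r_{\ell+1}+ts)\le s(|y_{\ell+1}|+ts).$$

All the centers under consideration therefore have $r_\ell\ge0$ and $|y_\ell|\le\zeta$.

If $\rho_\ell<2ts$, then $\rho_{\ell+1}\le b_\ell\le3ts$. Otherwise $r_\ell\ge\rho_\ell/2$ and $s(b_\ell-r_\ell)\le s(\zeta+ts)\le\mu\zeta$. In that case consider

$$z:=\hat x_\ell+\frac{4\zeta}{\rho_\ell}\big(|y_\ell|,-\xi r_\ell\big).$$

Its coordinates satisfy $r\ge r_\ell$ and $\xi y\le-\zeta$, so (12) holds at $z$. Also $\langle\hat x_\ell,z-\hat x_\ell\rangle=0$. Hence $z\in\mathbb X_{k(\ell)}^{\min}$ and $\rho_{\ell+1}^2\le\|z\|^2=\rho_\ell^2+16\zeta^2$. By induction,

$$\rho_\ell^2\le9t^2s^2+16\zeta^2\ell.$$

An $\varepsilon$-optimal point has $r\ge R/2$. If the first one is $\hat x_\ell$ or a trial point of cycle $\ell$, then $\rho_\ell\ge R/2-ts$. This forces $16\zeta^2\ell\ge R^2/5$, that is, $\ell\ge\omega^2\kappa^2/20480$. □

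## 4 Complexity analysis

We now analyze the *full-memory method*. It uses $t_k=t$ and $\mathbb X_k=\mathbb X_k^{\rm mod}$, and $m_k$ is the maximum of all linearizations available in Step 1, including those at the centers. The models are $L$-Lipschitz, nondecreasing in $k$, and exact at all previously evaluated points. The set $X$ is again arbitrary. We assume $\omega,\kappa\ge1$ and normalize $f_*=0$.

For a completed cycle put

$$c_\ell:=f_{k(\ell)}^{\rm best},\qquad\delta_\ell:=f(\hat x_\ell)-c_\ell,\qquad Z_\ell:=\{x\in X:\ m_{k(\ell)}(x)\le c_\ell\}.$$

The sets $Z_\ell$ decrease and contain $\mathcal S_*$. By induction, both constraints of (4) hold on $Z_\ell$, so $\hat x_{\ell+1}=P_{Z_\ell}(0)$. For $\ell<\ell'$ it follows that

$$m_{k(\ell)}(\hat x_{\ell'})\le f(\hat x_\ell)-\delta_\ell,\qquad\frac{\delta_\ell^2}{L^2}\le\|\hat x_{\ell'}-\hat x_\ell\|^2\le\|\hat x_{\ell'}\|^2-\|\hat x_\ell\|^2.\tag{13}$$

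Let $\Lambda$ index the centers that precede the first $\varepsilon$-optimal center, and let $\nu_\ell$ be the number of null steps in cycle $\ell$.

### 4.1 A single stability center

**Lemma 4** *Let $\theta:=(1-\gamma)^2/(8L^2t)$. At a null step, $G_k-G_{k+1}\ge\theta G_k^2$. If $f(\hat x_\ell)\ge A>0$, then cycle $\ell$ is finite and*

$$\nu_\ell\le\frac1{\theta G_{k(\ell)}}\le\frac{\beta(A)}\theta,\qquad\delta_\ell\ge\gamma G_{k(\ell)}\ge\frac\gamma{\beta(A)}.\tag{14}$$

*Proof* At a null step, $m_{k+1}-m_k$ is nonnegative, $2L$-Lipschitz, and at least $b:=(1-\gamma)G_k$ at $x_{k+1}$. Strong convexity in (2) gives

$$G_k-G_{k+1}\ge\min_{\rho\ge0}\Big\{\frac{\rho^2}{2t}+\max\{0,b-2L\rho\}\Big\}.$$

Since $m_k$ is $L$-Lipschitz and exact at the center, $b\le G_k\le L^2t/2$. The minimum is therefore attained at $\rho=b/(2L)$ and equals $\theta G_k^2$.

Each null step thus raises $1/G_k$ by at least $\theta$. Now (8) and $\delta_\ell\ge\gamma v_{k(\ell)}$ give the remaining assertions. □

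Together with (6), this yields

$$\frac{\gamma\varepsilon}{4\kappa}\le\delta_\ell\le f(\hat x_\ell)\le LR\qquad(\ell\in\Lambda).\tag{15}$$

By (13), $\Lambda$ is finite.

### 4.2 Blocks of stability centers

For $B\subseteq\Lambda$, define the quadratic variation

$$V(B):=\max\sum_i\|\hat x_{\ell_{i+1}}-\hat x_{\ell_i}\|^2,$$

the maximum being over all increasing sequences in $B$. By (6) and (13), $V(B)\le R^2$. The next lemma shows that nearby centers share the cost of their null steps.

**Lemma 5** *Let $B\subseteq\Lambda$ be nonempty. Suppose that $D/2<\delta_\ell\le D$ and $f(\hat x_\ell)\ge A>0$ for all $\ell\in B$. Then*

$$|B|\le1+\frac{4L^2V(B)}{D^2},\qquad\sum_{\ell\in B}\nu_\ell\lesssim L^2t\,\beta(A)+\frac{L^2V(B)}{D^2}\log^2(2|B|).$$

*Proof* Write $B=\{\ell_0<\dots<\ell_p\}$, $z_i:=\hat x_{\ell_i}$, $d_i:=\|z_{i+1}-z_i\|$ and $V:=V(B)$. By (13), $d_i\ge D/(2L)$, which proves the first bound.

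The first and last cycles have at most $2\beta(A)/\theta$ null steps together, so we may assume $p\ge2$. For $0<i<p$, (7) and (13) give

$$G_{k(\ell_i)}\ge\min\Big\{\frac D4,\frac{tD^2}{8d_i^2}\Big\}.$$

By (14), the cycles with $d_i^2>tD/2$ have at most $8V/(\theta tD^2)$ null steps in total.

In each remaining cycle, $G_k\ge D/4$ throughout. For $1\le i\le p$ set $w_i:=u_{k(\ell_i)}-u_{k(\ell_{i-1})}$, which is nonnegative because $u_k$ increases with $k$. Lemma 4 shows that the remaining cycles satisfy

$$\frac{\theta D^2}{16}\,\nu_{\ell_i}\le w_i(z_i).\tag{16}$$

It remains to bound $\sum_iw_i(z_i)$. For an interval $I\subseteq\{1,\dots,p\}$, put $w_I:=\sum_{i\in I}w_i$ and $z_I:=z_{\min I}$. The function $w_I$ is a nonnegative difference of two Moreau envelopes, so its gradient is $(2/t)$-Lipschitz on $\mathcal H$. Hence $\|\nabla w_I\|^2\le4w_I/t$, and $\sqrt{w_I}$ is $t^{-1/2}$-Lipschitz.

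Start from the partition $\mathcal P_0$ of $\{1,\dots,p\}$ into one interval. Obtain $\mathcal P_{a+1}$ from $\mathcal P_a$ by halving, as evenly as possible, every interval that is not a singleton. After $\lceil\log_2p\rceil$ rounds only singletons remain. Put

$$S_a:=\Big(\sum_{I\in\mathcal P_a}w_I(z_I)\Big)^{1/2}.$$

If $I'\in\mathcal P_a$ is the parent of $I\in\mathcal P_{a+1}$, then

$$\sqrt{w_I(z_I)}\le\sqrt{w_I(z_{I'})}+t^{-1/2}\|z_I-z_{I'}\|.$$

The squares of the first terms on the right sum to $S_a^2$. The second term can be nonzero only for right halves, and the corresponding pairs of indices lie in disjoint intervals. The squares of the second terms therefore sum to at most $V/t$. Minkowski's inequality gives $S_{a+1}\le S_a+\sqrt{V/t}$.

Furthermore, $u_k\le f$ on $X$, so (14) gives

$$\sum_{i=1}^pw_i(z_0)\le f(z_0)-u_{k(\ell_0)}(z_0)=G_{k(\ell_0)}\le D/\gamma.$$

Thus $S_0\le\sqrt{D/\gamma}+\sqrt{V/t}$, and

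$$\sum_{i=1}^pw_i(z_i)\le\frac{2D}\gamma+\frac{2V}t\big(1+\lceil\log_2p\rceil\big)^2.$$

Insert this into (16), and use $1/D\le\beta(A)/\gamma$ from (14). □

### 4.3 Variation of the stability centers

Using $V(B)\le R^2$ in Lemma 5 would give the exponent $4$. The improvement to $7/2$ comes from convexity of the squared distance to a level set, as a function of the level.

**Lemma 6** *Let $0<D\le\varepsilon/2$, $J:=\lfloor\sqrt{\varepsilon/(2D)}\rfloor$ and $h:=\varepsilon/(2J)$. The sets*

$$B_j:=\{\ell\in\Lambda\setminus\{0\}:\ D/2<\delta_\ell\le D,\ \ jh\le c_{\ell-1}<(j+1)h\}$$

*are empty unless $J\le j\le2\omega J$. Moreover, $f(\hat x_\ell)\ge jh$ for $\ell\in B_j$, and*

$$\sum_jV(B_j)\le\frac{5R^2}J.$$

*Proof* Let $\ell\in B_j$ and write $a_\ell:=c_{\ell-1}$. Then

$$a_\ell\ge c_\ell=f(\hat x_\ell)-\delta_\ell>\varepsilon/2=Jh,$$

so $j\ge J$. Also $m_{k(\ell-1)}(0)=f(0)>c_0\ge a_\ell$. As $0\in X$, the constraint defining $Z_{\ell-1}$ is active at its least norm point $\hat x_\ell$. Thus $jh\le a_\ell\le f(\hat x_\ell)\le LR$, which proves the first two assertions.

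For $c\ge0$ define

$$q(c):=\min\{\tfrac12\|x\|^2:\ x\in X,\ f(x)\le c\}.$$

This function is convex and nonincreasing, with values in $[0,R^2/2]$. The numbers $\sigma_i:=q(ih)-q((i+1)h)$, $i\ge0$, are therefore nonnegative and nonincreasing, with sum at most $R^2/2$. Note also that $D/h\le1/J\le1$.

Put $q_\ell:=\frac12\|\hat x_\ell\|^2$. Since $f(\hat x_\ell)\le a_\ell+D$ and the models minorize $f$,

$$q(a_\ell+D)\le q_\ell\le q(a_\ell).\tag{17}$$

The point $x_*$ is a Slater point for $Z_{\ell-1}$. Hence there is a multiplier $T_\ell\ge0$ for which strong convexity of the Lagrangian gives

$$\tfrac12\|x\|^2+T_\ell\big(m_{k(\ell-1)}(x)-a_\ell\big)\ge q_\ell+\tfrac12\|x-\hat x_\ell\|^2\qquad(x\in X).\tag{18}$$

First take for $x$ the point attaining $q(a_\ell+D+h)$. By (17) and $a_\ell+D\le(j+2)h$,

$$T_\ell(D+h)\ge q(a_\ell+D)-q(a_\ell+D+h)\ge\sigma_{j+2}.$$

Thus $T_\ell\ge T:=(1-D/h)\sigma_{j+2}/h$ for all $\ell\in B_j$.

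Next take $x=\hat x_{\ell'}$, where $\ell<\ell'$ both lie in $B_j$. Since $m_{k(\ell-1)}(\hat x_{\ell'})\le a_{\ell'}\le a_\ell$, (18) gives

$$\tfrac12\|\hat x_{\ell'}-\hat x_\ell\|^2\le q_{\ell'}-q_\ell-T(a_\ell-a_{\ell'}).$$

The right side telescopes along any increasing sequence in $B_j$. Let $\ell,\ell'$ now be the endpoints of a sequence attaining $V(B_j)$, and put $b:=a_\ell-a_{\ell'}\in[0,h]$. By convexity, $q$ is $(\sigma_{j-1}/h)$-Lipschitz on $[jh,\infty)$. Using (17),

$$\tfrac12V(B_j)\le\frac{\sigma_{j-1}}h(b+D)-Tb\le\sigma_{j-1}-\sigma_{j+2}+\frac{2D}h\,\sigma_{j-1}.$$

Sum over $j\ge J$. Since $J\sigma_{J-1}\le R^2/2$,

$$\sum_jV(B_j)\le6\sigma_{J-1}+\frac{2DR^2}h\le\frac{5R^2}J.\qquad\square$$

### 4.4 Complexity

**Proposition 3** *Let $\omega,\kappa\ge1$ and $\lambda:=\log(2\omega\kappa)$. On every problem (1), the full-memory method reaches an $\varepsilon$-optimal center after $\lesssim\omega^2\kappa^{3/2}$ descent steps and $\lesssim\omega^2\kappa^{3/2}\lambda^2$ oracle calls.*

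*Proof* There are $|\Lambda|$ descent steps and $1+\sum_{\ell\in\Lambda}(\nu_\ell+2)$ calls. Since $L^2t\beta(\varepsilon)\le4\omega^2$, Lemma 4 gives $\nu_0\lesssim\omega^2$.

Divide $\Lambda\setminus\{0\}$ into the classes $D/2<\delta_\ell\le D$, where $D=2^i\varepsilon$ and $i\in\mathbb Z$. By (15), a nonempty class has $\gamma\varepsilon/(4\kappa)\le D<2LR$. The first bound of Lemma 5 then shows that $\log(2|B|)\lesssim\lambda$ for every nonempty subset $B$ of a class.

*Classes with $D\ge\varepsilon$.* Apply Lemma 5 to the whole class, with $A=\varepsilon$ and $V\le R^2$. The class has at most $1+4^{1-i}\omega^2$ centers and $\lesssim\omega^2+4^{-i}\omega^2\log^2(2\omega)$ null steps. There are $\lesssim\log(2\omega)$ such classes. Together they account for

$$\lesssim\omega^2\text{ descent steps}\quad\text{and}\quad\lesssim\omega^2\log^2(2\omega)\text{ null steps}.\tag{19}$$

*Classes with $D\le\varepsilon/2$.* Apply Lemma 5 to each nonempty block $B_j$ of Lemma 6, with $A=jh$. Here $J$ is within a constant factor of $\sqrt{\varepsilon/D}$. The class has at most

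$$2\omega J+\frac{20L^2R^2}{JD^2}\lesssim\omega^2(\varepsilon/D)^{3/2}$$

centers. Moreover,

$$L^2t\sum_{J\le j\le2\omega J}\beta(jh)\le\frac{2L^2t}h\big(1+\log(2\omega)\big)+\frac{4L^2R^2}{Jh^2}\lesssim\omega^2J\lambda.$$

The class therefore has $\lesssim\omega^2(\varepsilon/D)^{3/2}\lambda^2$ null steps. Summing the geometric series over $D\ge\gamma\varepsilon/(4\kappa)$ completes the proof. □

The following theorem collects statements (i)–(iii).

**Theorem 1** *Let $\mathcal H$ be infinite-dimensional, fix $L,R,t,\gamma$, and let $\varepsilon\downarrow0$. Consider the worst-case work, over problems (1) and their oracles, that Algorithm 1 needs to reach an $\varepsilon$-optimal center.*

(a) *Every implementation with $t_k\le t$ and safe projection sets needs $\Omega(\varepsilon^{-7/2})$ oracle calls.*

(b) *The full-memory method is such an implementation, and needs $O(\varepsilon^{-7/2}\log^2(1/\varepsilon))$ calls.*

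(c) *With $t_k=t$, the minimal set and the bundle management of [12], it needs $\Theta(\varepsilon^{-4})$ descent steps. This also holds in $\mathbb R^2$.*

*Proof* Item (a) is Proposition 1. Item (b) follows from Lemma 1 and Proposition 3. For (c), an $\varepsilon$-optimal center is reached by [12, Theorem 1], and Proposition 2 gives both bounds. The planar example extends to $\mathcal H$ by ignoring the other coordinates, since all iterates then stay in the plane. □

## 5 Hybrid algorithm

The hybrid algorithm of [12, Section 5.1] first runs the classical method and then passes its best value to the strongly convergent one. Proposition 1 does not apply, because this value was not obtained from the centers of Algorithm 1.

**Corollary 1** *Let $\omega,\kappa\ge1$, and let $f^{\rm in}\in[f_*,f_*+\varepsilon/2]$ be given. If $f_k^{\rm best}$ is replaced by $\min\{f^{\rm in},f_k^{\rm best}\}$, the full-memory method reaches an $\varepsilon$-optimal center after $\lesssim\omega^2\log^2(2\omega)$ oracle calls.*

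*Proof* The only properties of the levels used in Section 4 are that $c_\ell$ is nonincreasing and $f_*\le c_\ell\le f(x_{k(\ell)+1})$. Both persist. Now $\delta_\ell>\varepsilon/2$ for every $\ell\in\Lambda$, so only cycle $0$ and the classes counted in (19) occur. □

For $X=\mathbb R^n$, the classical method with constant $t$ supplies such a value in $O(\varepsilon^{-3})$ calls, with a constant depending only on $L,R,t,\gamma$ [3, Theorem 2.1 and the remark after it]. A hybrid with a first phase of that length and a full-memory second phase thus needs $O(\varepsilon^{-3})$ calls, uniformly in $n$. Its projection sets still lie between $\mathcal S_*$ and $\mathbb X_k^{\min}$, so its centers converge to the nearest solution by [12, Theorem 1].

## 6 Concluding remarks

With bounded proximal parameters and unrestricted dimension, $7/2$ is the best complexity exponent that safe projection sets can give rule (3). The tighter set of [12] already attains it when all cuts are kept. A smaller exponent requires a change of another kind, such as large proximal parameters (Proposition 3 with $\kappa=1$) or a level obtained elsewhere (Corollary 1).

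Our upper bounds concern the first $\varepsilon$-optimal center, and not the moment at which a stopping test recognizes it. We do not know whether the squared logarithm in Proposition 3 is necessary, or whether a bundle of bounded size can attain the exponent $7/2$.
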